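# Stochastic Finite Learning of Pattern Languages without Domain Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossmanith and Zeugmann (2001) turned the Lange–Wiehagen algorithm into a learner that stops and is exactly correct with high confidence. Their learner must be told bounds on two parameters of the substitution distribution. We determine which classes of patterns can be learned if nothing is told.

The only obstacle is *composition*, i.e., replacing every variable of one pattern by a fresh copy of another. A recursively enumerable class is learnable under all admissible distributions iff no member arises from another one in this way. The proof rests on a stopping rule that is valid for every substitution distribution. Its cost is essentially the square of the expected number of examples until the Lange–Wiehagen algorithm converges.

We also prove a uniqueness theorem for composition. It shows that, for every $k\ge2$, all but an exponentially small fraction of the $k$-variable patterns of a given length remain learnable even if substitutions of length one never occur. It suffices that the shortest substitution string is not unique.

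**Keywords:** Pattern Languages, Stochastic Finite Learning, Stopping Rules, Combinatorics on Words

## 1. Introduction

Imagine that you are running the algorithm of Lange and Wiehagen [9] (LWA for short) on random examples of an unknown pattern. Its hypothesis has been unchanged for a long time, and you would like to stop. Rossmanith and Zeugmann [12] tell you when to do so, provided you know how likely a variable is, at least, to be replaced by a single letter, and how unbalanced these letters are at most. But you never see the substitutions, so you may have no such bounds. Can the examples themselves tell you when to stop?

Sometimes they cannot. If the examples look like instances of $0x_00x_1$, the target may still be $x_0x_1$, with substitution strings that almost always begin with $0$. Here the apparent pattern is obtained from the true one by making the same replacement for every variable. We call such a pattern a *multiple* of the target.

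The LWA is misled in other ways, too. Let the target be $x_0x_1x_1$. Let each variable be replaced by a uniformly random letter with a tiny probability $\xi$, and by a uniformly random string of length two otherwise. From about $1/\xi$ to about $1/\xi^2$ examples, the LWA maintains the hypothesis $x_0x_1x_2x_2$, which is not a multiple of the target. Thus, waiting a constant factor longer than it took to find a hypothesis proves nothing.

We show that this example is the worst case. For every target and every distribution, a hypothesis that is reproducibly found from $m$ examples and then survives about $m^2$ more is, with high confidence, a multiple of the target. The reason is that all variables are replaced independently and according to the same law. Hence the hidden substitutions of two examples can be recombined into a third one that is again correctly distributed, and a hypothesis that is not a multiple is refuted by such recombinations.

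The earlier results known to us all use prior information. Besides [12], this applies to the stochastic finite learners for patterns surveyed by Zeugmann [13]. Reischuk and Zeugmann [10] learn one-variable patterns in the limit without short substitutions, but stopping again requires knowledge about the distribution. Case *et al.* [4] learn erasing regular patterns with constant parts of a fixed length, under quantitative assumptions on the distribution. Kearns and Pitt [8] allow arbitrary product distributions, but they fix the number of variables, use negative examples, and obtain approximately correct hypotheses. Our results are as follows.

(1) We characterize the classes that are stochastically finitely learnable under all admissible distributions. We do the same for the larger family of distributions having at least two shortest strings, of any length (Theorem 5).

(2) For both families we give an explicit learnable class containing almost all patterns with $k\ge2$ variables, and a learner that needs only the confidence parameter (Theorems 4 and 6). It reads roughly $E[C]^2$ examples, where $C$ is the stage of convergence of the LWA. Roughly $E[C]$ examples can be necessary (Theorem 7).

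(3) We prove that, apart from two explicit kinds of exceptions, a pattern has at most one irreducible divisor (Theorem 3).

(4) Disregarding computability, we determine exactly which knowledge about admissible distributions suffices for any given class of patterns (Theorem 8).

Some tools are borrowed. Testing hypotheses on fresh samples with summable error probabilities goes back to Angluin [2], and exchanging coordinates of two independent samples is the usual symmetrization device. The sequential test in Theorem 8 follows Hoeffding and Wolfowitz [7]. Theorem 3 is an analogue of Ritt's [11] results on the composition of polynomials. Its proof resembles the periodicity lemma of Fine and Wilf [5] and its parameterized versions [3, 6], although it concerns the least common multiple of two block lengths.

## 2. Preliminaries

Let $\mathcal A=\{0,1,\ldots\}$ be a fixed finite alphabet. Following Angluin [1], a *pattern* is a non-empty string of letters (*constants*) and variables. Its language $L(\pi)$ consists of the strings $\pi[u]$ obtained by replacing each variable $x$ by some $u_x\in\mathcal A^+$. We identify patterns that are renamings of each other. Distinct patterns then have distinct languages [1]. Target patterns, and the members of all classes considered, contain at least one variable.

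Let $d$ be a probability distribution on $\mathcal A^+$. As in [12], examples are generated by *regular product distributions*, i.e., the $u_x$ are drawn independently from $d$. We write $\pi(d)$ for the law of $\pi[u]$, and $\Lambda$ for the length of an example. The distribution $d$ is *admissible* if two different letters have positive probability. We call it *weakly admissible* if its support contains at least two strings of minimal length. These families are denoted by $ADM\subseteq WADM$.

DEFINITION 1 (cf. [12]). Let $\mathcal C$ be a class of patterns and $\mathcal D$ a family of distributions. The pair $(\mathcal C,\mathcal D)$ is *stochastically finitely learnable with high confidence* (*learnable* for short) if some algorithm behaves as follows for all $\tau\in\mathcal C$, $d\in\mathcal D$ and $\delta\in(0,1)$. Given $\delta$ and independent examples from $\tau(d)$, it stops with probability one, and it outputs $\tau$ with probability at least $1-\delta$.

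Next, we describe the output $h$ of the LWA on a finite sample. Let $n$ be the least length in the sample. A *place* is a position $1,\ldots,n$ or a letter $a\in\mathcal A$. For a string or pattern $w$ of length $n$, let $w(i)$ be its $i$th symbol, and put $w(a)=a$. Then $h$ is the pattern of length $n$ such that, for all places $i,j$,

$$h(i)=h(j)\iff w(i)=w(j)\text{ for every sample string }w\text{ of length }n. \tag{1}$$

An example $w$ *contradicts* $h$ if $|w|<|h|$, or if $|w|=|h|$ and $w\notin L(h)$. These are exactly the examples that make the LWA give up $h$.

There are only finitely many shortest examples of positive probability. Hence, for every target and every $d$, the LWA converges almost surely to a pattern $h_\infty$ determined by them. Its stage of convergence $C$ has finite expectation.

PROPOSITION 1 (Rossmanith and Zeugmann [12], Theorem 1, Lemma 2, Theorem 9). *The LWA processes each example in linear time. If the target has $k$ variables and $d$ is admissible, then*

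$$E[C]\le\alpha^{-k}\left(\frac{2\ln k+3}{\ln(1/\beta)}+2\right),$$

*where $\alpha=\sum_{a\in\mathcal A}d(a)$ and $\beta=\sum_{a\in\mathcal A}d(a)^2/\alpha^2$.*

DEFINITION 2. The *composition* $\tau\circ\sigma$ is obtained by choosing one renaming $\sigma_x$ of $\sigma$ for each variable $x$ of $\tau$, with pairwise disjoint sets of variables, and replacing every occurrence of $x$ by $\sigma_x$. Here $\sigma$ may consist of constants only. We call $\tau\circ\sigma$ a *multiple* of $\tau$, and $\tau$ a *divisor* of $\tau\circ\sigma$.

For example, $(x_01x_1x_0)\circ(0x_0x_1)=0x_0x_1\,1\,0x_2x_3\,0x_0x_1$. Composition is associative, has the identity $x_0$, and satisfies

$$(\tau\circ\sigma)(d)=\tau(\sigma(d)). \tag{2}$$

A pattern $\pi$ with at least two variables is *irreducible* if $\pi=\tau\circ\sigma$ implies that $\sigma=x_0$ or that $\tau$ has only one variable. Let $IRR$ be the class of irreducible patterns. Throughout, $\log$ denotes the binary logarithm.

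## 3. Certifying the Hypotheses

In this section the target $\tau$ and the distribution $d$ on $\mathcal A^+$ are arbitrary. Let $\varepsilon(h)$ be the probability that an example contradicts $h$. We first state the two results of the section.

THEOREM 1. *If $h$ is not a multiple of $\tau$, then the LWA outputs $h$ on $m$ random examples with probability at most $4m\sqrt{\varepsilon(h)}$.*

The constant does not depend on $\tau$, $d$ or $\mathcal A$. The square root cannot be improved, since in the example from the Introduction we have $\varepsilon(x_0x_1x_2x_2)=\xi^2$. Theorem 1 suggests the following procedure.

***Algorithm* 1**

Input: $\delta\in(0,1)$ and a source of examples.

Method: In phase $j=1,2,\ldots$ put $m=2^j$ and $r=\lceil\log(2j^2/\delta)\rceil$, and do the following, always with fresh examples.

1. Run the LWA on $m$ examples, and let $h$ be its output.
2. Run the LWA from scratch $2r$ more times, each time on $m$ examples.
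3. Read $1024\,rm^2$ examples.
4. *Certify* $h$ if at least $r$ of the runs in Step 2 returned $h$ and no example in Step 3 contradicted $h$.

We set

$$S=E[C]^2\cdot\log\frac{2+\log E[C]}{\delta}.$$

THEOREM 2.

(1) *With probability at least $1-\delta$, every pattern certified by Algorithm 1 is a multiple of $\tau$.*

(2) *The expected number of examples read until $h_\infty$ is certified is $O(S)$.*

(3) *The pattern $h_\infty$ is a multiple of $\tau$. It contains a variable if $d\in WADM$, and it equals $\tau$ if $d\in ADM$.*

### 3.1. The Lengths of the Substitution Strings

In the analysis we regard an example as coming with its hidden substitution $u$. We call it *even* if all $u_x$ have the same length, and *uneven* otherwise.

LEMMA 1. *For every $n$, the probability that an example is uneven and has length $n$ is at most $3\sqrt{\Pr(\Lambda<n)}$.*

*Proof.* Put $\eta=\Pr(\Lambda<n)$ and $L=(|u_x|)_x$. Then $\Lambda=c+\sum_x\nu_xL_x$, where $c$ is the number of constants in $\tau$ and $\nu_x$ is the number of occurrences of $x$. Let $V$ be the finite set of vectors $L$ giving $\Lambda=n$. We may assume $V\neq\emptyset$. Put $p_v=\Pr(L=v)$ and $\gamma=\sum_{v\in V}p_v$. Let $v^*\in V$ maximize $p_v$, and let $p=p_{v^*}$.

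Let $L'$ be an independent copy of $L$, and let $T$ be an independent, uniformly random set of variables. The vector agreeing with $L'$ on $T$ and with $L$ elsewhere has the same law as $L$. Suppose $L$ and $L'$ are different members of $V$. Then the new vector gives the length $n+Z_T$, where

$$Z_T=\sum_{x\in T}\nu_x(L'_x-L_x).$$

The sum over all variables is zero, so complementing $T$ changes the sign of $Z_T$. Adding or removing a fixed $x$ with $L_x\ne L'_x$ changes the value of $Z_T$. Thus $Z_T\neq0$ with probability at least $1/2$, and $Z_T<0$ with probability at least $1/4$. Consequently,

$$4\eta\ge\sum_{v\in V}p_v(\gamma-p_v)\ge\gamma(\gamma-p)\ge(\gamma-p)^2.$$

If all entries of $v^*$ are equal, the probability in question is $\gamma-p\le2\sqrt\eta$.

Otherwise choose $x,y$ with $v^*_x<v^*_y$, and replace the entry $L_y$ of $L$ by $L'_x$. Since all entries are identically distributed, the result again has the law of $L$. It gives a length below $n$ whenever $L=L'=v^*$. Hence $\eta\ge p^2$, and $\gamma=(\gamma-p)+p\le3\sqrt\eta$. ∎

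### 3.2. The Letters of the Substitution Strings

LEMMA 2. *Suppose $h$ is not a multiple of $\tau$, and let $n=|h|$. Then there is a set $W$ of substitutions with $\Pr(W)\le\varepsilon(h)$ such that every sample on which the LWA outputs $h$ contains an example from $W$ or an uneven example of length $n$.*

*Proof.* If the even examples of length $n$ have probability zero, take them as $W$. Otherwise they form the event $F$ that $|u_x|=\ell$ for all $x$, for one particular $\ell$. Given $F$, the $u_x$ are independent and identically distributed. For places $i,j$ and a random example $w$, put

$$D(i,j)=\Pr\big(F\text{ and }w(i)\ne w(j)\big).$$

If $h(i)=h(j)$, every example counted here contradicts $h$, so $D(i,j)\le\varepsilon(h)$. If there are places with $h(i)\ne h(j)$ and $D(i,j)\le\varepsilon(h)$, then by (1) the event defining $D(i,j)$ can serve as $W$. It remains to exclude the possibility that, for all places $i,j$,

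$$h(i)=h(j)\iff D(i,j)\le\varepsilon(h). \tag{3}$$

Assume (3). On $F$, each place has a fixed *source*. The source is the pair $(x,s)$ if the place receives the $s$th letter of $u_x$. It is the letter $a$ if the place is $a$ itself or is filled by a constant $a$ of $\tau$. The number $D(i,j)$ depends only on the two sources. We draw three conclusions.

First, places with the same source have $D=0$ and therefore carry the same symbol of $h$. So $h$ arises from $\tau$ by replacing each variable $x$ by a word $h_x$ of length $\ell$.

Second, the numbers $D((x,s),(x,t))$ and $D((x,s),a)$ do not depend on $x$. By (3), all $h_x$ are renamings of one pattern $\sigma$.

Third, let $x\ne y$ and $h_x(s)=h_y(t)$. By independence,

$$\varepsilon(h)\ge D((x,s),(y,t))=\sum_{a\in\mathcal A}\Pr(u_y(t)=a\mid F)\cdot D((x,s),a).$$

Hence $D((x,s),a)\le\varepsilon(h)$ for some letter $a$, and (3) gives $h_x(s)=a$. Thus $h_x$ and $h_y$ have no variable in common.

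Altogether $h=\tau\circ\sigma$, a contradiction. ∎

*Proof of Theorem 1.* We have $\Pr(\Lambda<|h|)\le\varepsilon(h)$. By Lemmas 1 and 2, the output $h$ requires one of the $m$ examples to fall into a fixed event of probability at most $3\sqrt{\varepsilon(h)}+\varepsilon(h)\le4\sqrt{\varepsilon(h)}$. ∎

### 3.3. The Sample Complexity

*Proof of Theorem 2.* (1) Consider phase $j$, and condition on an outcome $h$ of Step 1 that is not a multiple of $\tau$. If $\varepsilon(h)>1/(1024m^2)$, then $h$ survives Step 3 with probability at most $e^{-r}$. Otherwise, by Theorem 1, each run in Step 2 returns $h$ with probability at most $1/8$. Then at least $r$ of them do so with probability at most $2^{2r}8^{-r}=2^{-r}$. In both cases $h$ is certified with probability at most $\delta/(2j^2)$. These bounds sum to less than $\delta$.

(2) By Markov's inequality, a run on $m$ examples fails to return $h_\infty$ with probability at most $E[C]/m$. Applying it again, more than $r$ of the $2r$ runs fail with probability at most $2E[C]/m$. Moreover, $\varepsilon(h_\infty)=0$. Hence a phase fails to certify $h_\infty$ with probability at most $3E[C]/m$.

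Let $j_0$ be the first phase with $m\ge48E[C]$. It reads $O(S)$ examples, and so do all earlier phases together. From one phase to the next, $m$ doubles and $r$ at most doubles, so the number of examples grows by a factor of at most $8$. The phases are independent, and from $j_0$ on each fails with probability at most $1/16$. The expectation is therefore $O(S)\sum_{i\ge0}(8/16)^i=O(S)$.

(3) For large $m$ the LWA outputs $h_\infty$ with positive probability, while $\varepsilon(h_\infty)=0$. So $h_\infty=\tau\circ\sigma$ by Theorem 1. If $d\in WADM$, there are two different shortest examples, and hence $\sigma$ contains a variable. If $d\in ADM$, then also $|h_\infty|=|\tau|$, and hence $\sigma=x_0$. ∎

For admissible distributions, Proposition 1 bounds $E[C]$. In general, let $\ell$ be the least length in the support of $d$, and let $\alpha$ be its probability. Let $\theta$ be the least non-zero probability, given $|u_x|=\ell$, of an event of the form $u_x(s)\ne u_x(t)$ or $u_x(s)\neq a$. The shortest examples have $k\ell+|\mathcal A|$ sources. If two sources can differ at all, then an example is shortest and separates them with probability at least $\alpha^k\theta$. Thus $\Pr(C>m)\le(k\ell+|\mathcal A|)^2e^{-m\alpha^k\theta}$, and

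$$E[C]=O\big(\alpha^{-k}\theta^{-1}\log(k\ell+|\mathcal A|)\big).$$

## 4. Recovering a Pattern from a Multiple

If no substitution of length one occurs, then $h_\infty$ is a proper multiple of the target. We therefore ask when a multiple determines its irreducible divisor. There are two ways in which it can fail to do so:

$$(x_0x_1)\circ(x_0x_1x_2)=(x_0x_1x_2)\circ(x_0x_1),\qquad(x_0x_10)\circ(0x_0)=(0x_0x_1)\circ(x_00).$$

The next definition removes both.

DEFINITION 3. A *chain* is a pattern $\rho\circ(x_0\,e\,x_1\,e\cdots e\,x_{k-1})$, where $\rho$ has one variable, $e\in\mathcal A^*$ and $k\ge3$. A pattern is *rigid* if

- it is irreducible,
- it is not a chain, and
- it ends with a variable, or two different letters occur in it immediately after variables.

Let $RIG$ be the class of rigid patterns.

THEOREM 3. *A pattern $\pi$ containing a variable has at most one rigid divisor. This divisor can be found, and irreducibility of $\pi$ can be decided, in time $O(|\pi|^{1+\zeta})$ for every fixed $\zeta>0$.*

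Write $\pi=c_0z_0c_1z_1\cdots z_{r-1}c_r$ with variables $z_i$ and $c_i\in\mathcal A^*$. For $a\mid r$, the *$a$-blocks* of $\pi$ are the words $z_{ja}\cdots z_{ja+a-1}$. Two words are *disjoint* if they share no variable. We call $a$ a *modulus* of $\pi$ if

(M1) any two $a$-blocks are renamings of each other, and they are equal or disjoint;

(M2) $c_i=c_j$ whenever $i\equiv j\not\equiv0\pmod a$.

If $\pi=\tau\circ\sigma$ and $\sigma$ has $a$ occurrences of variables, then $a$ is a modulus, and the different $a$-blocks correspond to the variables of $\tau$. Conversely, every modulus $a$ gives such a decomposition, with $\sigma=z_0c_1\cdots c_{a-1}z_{a-1}$. Hence a pattern with at least two variables is irreducible iff both of the following hold:

(I1) for every modulus $a>1$, all $a$-blocks are equal;

(I2) no letter immediately precedes all occurrences of variables, and no letter immediately follows all of them.

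LEMMA 3. *Let $a<b$ be moduli of $\pi$ with $a\nmid b$. Then $f=\operatorname{lcm}(a,b)$ is a modulus, and $c_a=c_{2a}=\cdots=c_{f-a}$. Moreover, the $a$-blocks inside an $f$-block are all equal or pairwise different.*

*Proof.* Let $g=\gcd(a,b)$, so that $g<a$. Condition (M2) holds for $f$, because a number not divisible by $f$ is not divisible by $a$ or not divisible by $b$. For $0<j<f/a$ we have $b\nmid ja$. Choose $0<i<f$ with $i\equiv ja\pmod b$ and $i\equiv g\pmod a$. Then $c_{ja}=c_i=c_g$, which proves the assertion about the constants.

Call the $g$-blocks *cells*. Two adjacent cells of an $f$-block lie in a common $a$-block or in a common $b$-block. Let $A_0,A_1,\ldots$ be the $a$-blocks, and write $b=Qa+R$ with $0<R<a$. Note that $r\ge f\ge2b$. By (M1),

$$\text{if }a\mid t\text{ and }z_i=z_{i+t},\text{ then }z_{i'}=z_{i'+t}\text{ for all }i'\text{ in the }a\text{-block of }i. \tag{4}$$

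*Case 1. Some $b$-block contains two equal symbols at a distance $t>0$ with $a\mid t$.*

By (M1), for $0\le i<b-t$ the conditions $z_i=z_{i+t}$ and $z_{b+i}=z_{b+i+t}$ are equivalent, and they hold for some $i$. Since $a\nmid b$, at least one of the pairs $\{i,i+1\}$ and $\{b+i,b+i+1\}$ lies within one $a$-block. By (4), the conditions therefore spread to all $i$ in this range. In particular $z_{b-t-1}=z_{b-1}$. As $a\nmid b-t$, one more application of (4) gives $z_{b-t}=z_b$. So the first two $b$-blocks share a variable and are equal.

For $0\le j<Q$, the copy of $A_j$ in the second $b$-block overlaps both $A_{Q+j}$ and $A_{Q+j+1}$, so these three blocks are equal. Hence $A_0=\cdots=A_{2Q}$. The word $A_0$ occurs at offset $R$ in $A_QA_{Q+1}=A_0A_0$. It is thus invariant under rotation by $R$, and hence under rotation by $\gcd(a,R)=g$. It follows that $A_0$ and the first $b$-block are powers of the first cell.

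By (M1), every $a$-block and every $b$-block consists of equal cells. Therefore so does every $f$-block. Each $f$-block is then a power of an $a$-block, which also gives (M1) for $f$.

*Case 2. No $b$-block contains such a pair of symbols.*

Then $A_0,\ldots,A_Q$ are pairwise disjoint, since their first symbols lie in the first $b$-block. Also, two adjacent $a$-blocks that meet a common $b$-block are disjoint. Indeed, as $b>a$, that $b$-block contains two positions at distance $a$, one from each of them.

We claim that the cells of the first $b$-block are pairwise disjoint. Suppose $z_i=z_j$, where $0\le i<s\le j<b$ and $g\mid s$. Then $i$ and $j$ lie in the same $a$-block, so $j-i<a$. Choose $0\le t<a/g$ with $a\mid tb+s$. By (M1), $z_{tb+i}=z_{tb+j}$. These positions lie in one $b$-block and in two adjacent $a$-blocks, a contradiction.

By (M1), the cells within any $b$-block are now pairwise disjoint, and so are those within any $a$-block. Suppose two cells share a variable. Then their $a$-blocks are equal, and the cells must have the same offset in them. The same holds for their $b$-blocks. Thus their distance is a multiple of $f$.

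In particular, every $f$-block consists of $f/a$ pairwise disjoint renamings of $A_0$, so all $f$-blocks are renamings of each other. If two $f$-blocks share a variable, they do so in corresponding cells. The $a$-blocks and the $b$-blocks of these cells are then equal. So equality passes from each cell to its neighbours, and the two $f$-blocks are equal. ∎

*Proof of Theorem 3.* Let $\pi=\tau\circ\sigma$ with $\tau$ rigid, and let $\sigma$ have $a$ occurrences of variables. Write $\sigma=p\,\sigma_0\,q$, where $p,q\in\mathcal A^*$ and $\sigma_0$ begins and ends with a variable. Let $e_0,\ldots,e_N$ be the constant parts of $\tau$, where $N=r/a$. Then

$$c_0=e_0p,\qquad c_{ja}=q\,e_j\,p\quad(0<j<N),\qquad c_r=q\,e_N. \tag{5}$$

First we show that $\pi$ and $a$ determine $\tau$. The sequence of variables of $\tau$ is read off from the $a$-blocks. By rigidity, $e_N$ is empty or two of $e_1,\ldots,e_N$ begin with different letters. So $q$ is the longest common prefix of $c_a,c_{2a},\ldots,c_r$. Removing it gives the words $e_0p,\ldots,e_{N-1}p$ and $e_N$. By (I2), $p$ is the longest common suffix of $e_0p,\ldots,e_{N-1}p$. Thus all $e_j$ are determined.

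Next, suppose that also $\pi=\tau'\circ\sigma'$, where $\tau'$ is rigid and $\sigma'$ has $b>a$ occurrences of variables. Then $f=\operatorname{lcm}(a,b)$ is a modulus of $\pi$, trivially if $a\mid b$ and by Lemma 3 otherwise. A renaming between two $f$-blocks preserves equality of their $a$-blocks. Together with (5), this shows that $f/a>1$ is a modulus of $\tau$. By (I1), all $f$-blocks of $\pi$ are equal.

If $a\mid b$, this means that $\tau'$ has only one variable, which is false. So Lemma 3 applies. If the $a$-blocks inside the $f$-block are equal, then $\tau$ has only one variable. If they are pairwise different, then $\tau$ has $k=f/a=b/g\ge3$ variables and $e_1=\cdots=e_{k-1}$, so $\tau$ is a chain. Both conclusions contradict rigidity. This proves uniqueness.

For a given $a$, linear time suffices to check (M1) and (M2) and to compute the candidate described above. Irreducibility is decided by (I1) and (I2). A pattern with $k\ge3$ variables is a chain iff $k$ is a modulus, all $k$-blocks are equal, and its first $k-1$ inner constant parts agree. Trying every $a\mid r$ and testing each candidate thus takes time $O(|\pi|\Delta^2)$, where $\Delta=O(r^{\zeta/2})$ is the number of integers dividing $r$. ∎

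THEOREM 4. *Let $k\ge2$. Among the patterns of length $n$ with exactly $k$ variables, the fraction that are not rigid is at most*

$$(k+1)\big(1-(k+|\mathcal A|)^{-3}\big)^{\lfloor n/3\rfloor}.$$

*Proof.* The displayed number bounds the probability that a uniformly random word of length $n$ over $\mathcal A\cup\{x_0,\ldots,x_{k-1}\}$ misses one of the factors $0x_00$, $1x_01$ and $x_0x_jx_0$ for $0<j<k$. Every pattern in question is represented by exactly $k!$ words. So it suffices to show that a word with all these factors is rigid.

For a modulus $a>1$, the block containing the middle symbol of $x_0x_jx_0$ also contains $x_0$. Hence all blocks are equal, and (I1) holds. The factor $x_0x_1x_0$ excludes chains. The factors $0x_00$ and $1x_01$ give the remaining conditions. ∎

Short patterns are often rigid as well. Suppose a pattern has at least two variables, begins and ends with a variable, and its first separator $c_1$ differs from $c_2,\ldots,c_{r-1}$. Then (M2) leaves only the moduli $1$ and $r$, and the pattern is rigid.

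## 5. Stochastic Finite Learning without Domain Knowledge

We first record the source of the impossibility results.

LEMMA 4. *Let $\tau,\pi\in\mathcal C$ be different, and let $d,d_1,d_2,\ldots\in\mathcal D$. If $d_j\to d'$ pointwise and $\tau(d')=\pi(d)$, then $(\mathcal C,\mathcal D)$ is not learnable, even by a non-computable learner.*

*Proof.* Each string arises from finitely many substitutions, so $\tau(d_j)\to\pi(d)$ pointwise. Let $\delta<1/2$. There is a finite set of finite example sequences on which the learner stops with output $\pi$ and which has probability above $1/2$ under $\pi(d)$. For large $j$, this set has probability above $1/2$ under $\tau(d_j)$ as well, a contradiction. ∎

THEOREM 5. *Let $\mathcal C$ be a recursively enumerable class of patterns.*

(1) *$(\mathcal C,ADM)$ is learnable iff no member of $\mathcal C$ is a multiple of another member.*

(2) *$(\mathcal C,WADM)$ is learnable iff no two different members of $\mathcal C$ have a common multiple containing a variable.*

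*Proof.* For sufficiency, run Algorithm 1 and enumerate $\mathcal C$ in parallel. In (1), stop as soon as an enumerated pattern has been certified. In (2), stop as soon as an enumerated pattern divides a certified pattern containing a variable; this is decidable by finite search. Output the enumerated pattern. By Theorem 2(2) and (3), the learner stops almost surely. If all certified patterns are multiples of the target, the condition on $\mathcal C$ forces the output to be the target. By Theorem 2(1), this happens with probability at least $1-\delta$.

For necessity, let $d$ be uniform on $\mathcal A$. If $\pi=\tau\circ\sigma$ for different members $\tau,\pi$, use (2) and apply Lemma 4 to the admissible distributions $d_j=(1-1/j)\sigma(d)+d/j$. If $\tau\circ\sigma=\tau'\circ\sigma'$ contains a variable, then $\sigma(d)$ and $\sigma'(d)$ are weakly admissible and $\tau(\sigma(d))=\tau'(\sigma'(d))$. So Lemma 4 applies with a constant sequence. ∎

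THEOREM 6. *Both $(IRR,ADM)$ and $(RIG,WADM)$ are learnable with an expected number of $O(S)$ examples, and in expected total time $O(S\cdot E[\Lambda]^{1+\zeta})$ for every fixed $\zeta\in(0,1)$.*

*Proof.* Run Algorithm 1. For $IRR$, output the first certified pattern that is irreducible. For $RIG$, wait for a certified pattern that contains a variable and has a rigid divisor, and output this divisor. Correctness and the number of examples follow from Theorems 2 and 3.

Algorithm 1 takes time linear in the total length of its examples. Whether a phase is entered depends only on earlier examples, so the expectation of this length is $O(S\cdot E[\Lambda])$. In addition, each phase spends time $O(|h|^{1+\zeta})$ on its hypothesis $h$. Since $|h|$ is the minimum of at least two independent example lengths, $\Pr(|h|\ge tE[\Lambda])\le t^{-2}$. Hence $E[|h|^{1+\zeta}]=O(E[\Lambda]^{1+\zeta})$. The expected number of phases is $O(S)$, and the bound follows. ∎

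For admissible $d$ with $\alpha$, $\beta$ and $\delta$ fixed, this gives $\alpha^{-2k}$ examples up to a factor polylogarithmic in $k$. The learner is given none of $k$, $\alpha$ and $\beta$.

The class $IRR$ is maximal. Every pattern with at least two variables is a multiple of an irreducible one, namely of a shortest divisor with at least two variables. By Theorem 5(1), adding any further such pattern destroys learnability. Randomness is essential, too: $RIG$ contains $x_00x_1$ and $x_0x_1$, whose languages are nested, so it is not finitely learnable from arbitrary texts.

The next theorem shows that the number of examples is optimal up to squaring and logarithmic factors.

THEOREM 7. *Let $k\ge3$ be prime and $\alpha\in(0,1)$. There is an admissible $d$ with this value of $\alpha$, with $\beta=1/|\mathcal A|$ and with finite expected length, for which the following holds. Every learner for $(IRR,ADM)$, run with $\delta=1/8$ on the target $x_0\cdots x_{k-1}$, reads at least $\alpha^{-k}/16$ examples on average.*

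*Proof.* Both $\pi=x_0\cdots x_{k-1}$ and $\tau=x_0x_1$ are irreducible. Fix an integer $M\ge k\alpha^{-k}$. Let $Y_t$ be the sum of a Poisson number, with mean $t$, of independent summands uniform on $\{1,\ldots,M\}$. Put $t=\ln(1/\alpha)$. Under $d$ and $d'$, a string has length $1+Y_t$ and $1+Y_{kt/2}$, respectively, and its letters are independent and uniform. Both distributions are admissible.

Under $\pi(d)$ and $\tau(d')$, an example is a uniformly random string of length $k+Y_{kt}$ and $2+Y_{kt}$, respectively. The sum $Y_{kt}$ is empty with probability $\alpha^k$. Otherwise, shifting its first summand by $k-2$ changes its law by at most $k/M$ in total variation. So the two laws are at distance at most $2\alpha^k$.

Let $T$ be the expected number of examples read under $\pi(d)$. The learner outputs $\pi$ within $2T$ examples with probability at least $7/8-1/2$ under $\pi(d)$, and at most $1/8$ under $\tau(d')$. Hence $2T\cdot2\alpha^k\ge1/4$. ∎

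Finally, we ask which knowledge is needed for classes that violate the condition of Theorem 5(1). We use the fact that a pattern and the law of its examples determine $d$.

LEMMA 5. *If $\tau(d)=\tau(d')$, then $d=d'$.*

*Proof.* Let $\tau$ have $k$ variables. The least length $n$ of an example determines the least length $\ell_0$ of a substitution string. The probability of this length is the $k$th root of $\Pr(\Lambda=n)$. The law of the shortest examples then determines $d$ on $\mathcal A^{\ell_0}$.

Suppose $\ell>\ell_0$ is the least length at which $d$ and $d'$ differ. Let $v$ be the lexicographically first string of this length on which they differ, say $d(v)>d'(v)$. Let $v_0$ be the first string of length $\ell_0$ having positive probability, and let $\nu$ be the least number of occurrences of a variable in $\tau$.

Consider the substitutions that give length $n+\nu(\ell-\ell_0)$ and have different probabilities under $d$ and $d'$. Each assigns a string of length $\ell$ to one variable occurring $\nu$ times, and strings of length $\ell_0$ to all others. Let $w$ be the lexicographically first example they produce. For fixed lengths, $\tau[u]$ is strictly increasing in each $u_x$. So those among them that produce $w$ use only $v$ and $v_0$. Hence $w$ is more probable under $\tau(d)$ than under $\tau(d')$, a contradiction. ∎

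THEOREM 8. *Let $\mathcal C$ be any class of patterns, and let $\mathcal D\subseteq ADM$. Then $(\mathcal C,\mathcal D)$ is learnable by a not necessarily computable learner iff there are no $d\in\mathcal D$ and different members $\tau$ and $\tau\circ\sigma$ of $\mathcal C$ such that $\sigma(d)$ is a pointwise limit of members of $\mathcal D$.*

*Proof.* Necessity follows from (2) and Lemma 4. For sufficiency, fix $\pi\in\mathcal C$ and $d\in\mathcal D$. We claim that $\pi(d)$ has positive distance, in the supremum norm, from the set of all $\tau(d')$ with $\tau\in\mathcal C\setminus\{\pi\}$ and $d'\in\mathcal D$.

Otherwise $\tau_j(d_j)\to\pi(d)$ for a sequence of such pairs. Some string of length $|\pi|$ has positive probability under $\pi(d)$, so eventually $|\tau_j|\le|\pi|$. Passing to a subsequence, we may assume that $\tau_j=\tau$ is fixed and that $d_j\to d'$ pointwise. Then $\tau(d')=\pi(d)$, and comparing total masses shows that $d'$ is a probability distribution. Apply Theorem 2(3) to both descriptions of this law. It gives $\pi=h_\infty=\tau\circ\sigma$ for some $\sigma$. By (2) and Lemma 5, $d'=\sigma(d)$, contrary to the assumption. This proves the claim.

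In stage $j$ the learner reads $\lceil8^j/\delta\rceil$ fresh examples. Their empirical law has expected squared Euclidean error at most $\delta8^{-j}$. It is therefore within $2^{-j}$ of $\pi(d)$, except with probability $\delta2^{-j}$. The learner stops if exactly one member of $\mathcal C$ has, for some distribution in $\mathcal D$, a law within $2^{-j}$ of the empirical one. It outputs this member. The output is correct with probability at least $1-\delta$. By the claim and the Borel–Cantelli lemma, the learner stops almost surely. ∎

For instance, a positive lower bound on $\alpha$ is inherited by pointwise limits and forces $\sigma=x_0$. In the sense of Theorem 8, this bound alone therefore suffices for all patterns containing a variable, and no bound on $\beta$ is needed.

## 6. Conclusions

For patterns containing a variable, the domain knowledge assumed in [12] is needed only to tell a pattern from its multiples. All other errors of the LWA can be detected from the examples at roughly quadratic cost. For almost all patterns, the remaining ambiguity can be removed combinatorially, even without substitutions of length one.

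Our assumptions cannot simply be dropped. If different variables may follow different laws, then $x_0x_1$ can imitate $x_00x_1$, although both are rigid. If $d$ is supported on $\{0,00\}$, then the rigid patterns $x_00x_1x_2$ and $x_0x_10x_2$ generate the same law.

Two questions remain open. We do not know which distributions with a unique shortest string can be allowed. We also do not know whether the square in Theorem 6 is necessary. It is best possible in Theorem 1, but a learner that also uses the longer examples might come closer to the bound of Theorem 7.
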